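# A Cutoff for the Markov Dimension of the Mixed Fractional O-U Process with Continuous Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many states does a linear state-space model need before a continuous record of length $T$ cannot tell it from the mixed fractional Ornstein–Uhlenbeck process with $H>3/4$? We show that the answer is asymptotically
$$\frac{2H-1}{2\pi^2(4H-3)}\,(\log T)^2 .$$
The total variation distance to the nearest model falls from $1$ to $0$ within a window of $O(\log T)$ states, and we find its exact profile. Below the threshold, a single test rejects all models at once. We also obtain the least relative entropy rate, with its exact constant.

## 1. Introduction

Ornstein–Uhlenbeck (O-U) models are popular largely because they are Markov. Their likelihood comes from a finite-dimensional recursion, even when some factors are hidden. Fractional noise supplies long memory but destroys this structure, so in practice it is often replaced by finitely many Markov factors. It is natural to ask when the data can detect the replacement.

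We study this question for the mixed fractional O-U process
$$dX_t=-\alpha X_t\,dt+dM^H_t,\qquad X_0=0,\qquad M^H=W+B^H. \tag{1}$$
Here $W$ is a Brownian motion, $B^H$ is an independent fractional Brownian motion, and $\theta=(H,\alpha)\in(3/4,1)\times(0,\infty)$. The law $\mathbf P^T_\theta$ of $X$ on $C[0,T]$ is equivalent to Wiener measure [9, 4].

**Remark 1.1.** For $1/2<H\le 3/4$, or if $W$ is removed, the process is not a semimartingale. Any record then separates it perfectly from each model considered below. The question is therefore specific to (1) with $H>3/4$.

Cai and Zhang [6], building on Chigansky and Kleptsyna [10], proved local asymptotic normality for $\theta$; see [5] for sampled data. Their likelihood involves an innovation drift $b_t(X,\theta)$, which requires solving an integral equation for every $t$, and they note that this makes it hard to evaluate. Our results say exactly when a Kalman–Bucy filter can take its place.

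Markov approximation of fractional processes goes back to Carmona and Coutin [8]. Bayer and Breneis [3] obtained mean square errors $e^{-c\sqrt n}$ with $n$ factors. In discrete time, [14] fits sums of autoregressions to fractional noise, and Song [13] studies the state complexity of long-memory forecasting. Rates of the form $e^{-c\sqrt n}$ originate in rational approximation [12, 2, 15].

To our knowledge, the distance between the path laws has not been determined. A lower bound for it must cover nonstationary, oscillating and unstable models, which may behave arbitrarily after time $T$. We obtain one from a quadratic statistic whose mean under such a model is exactly zero.

## 2. Main Result

### 2.1 Linear Models of Order $n$

**Definition 2.1.** The class $\mathcal L_n$ consists of the laws of the scalar processes
$$dY_t=\mathbf c^\top Z_t\,dt+\mathbf e^\top d\mathbf W_t,\qquad dZ_t=AZ_t\,dt+G\,d\mathbf W_t,\qquad Y_0=0 .$$
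Here $Z_t\in\mathbb R^n$, $\mathbf W$ is a Brownian motion of any finite dimension, $\mathbf e$ is a unit vector, and $A,G,\mathbf c$ are real and constant. The initial state $Z_0$ is any Gaussian vector independent of $\mathbf W$, possibly degenerate or not centred.

Clearly $\mathcal L_n\subset\mathcal L_{n+1}$. Taking $|\mathbf e|\neq1$ would give the wrong quadratic variation. For $\mathbf Q\in\mathcal L_n$,
$$\mathbf E_{\mathbf Q}\int f\,dY\int g\,dY=\int fg\,dt+\iint f(t)g(s)k_{\mathbf Q}(t,s)\,ds\,dt,$$
where $k_{\mathbf Q}$ is symmetric and locally bounded, and
$$k_{\mathbf Q}(t,s)=\mathbf c^\top e^{A(t-s)}\mathbf v(s)\quad(t>s),\qquad \mathbf v(s)=\mathbf E[Z_sZ_s^\top]\mathbf c+G\mathbf e. \tag{2}$$

We write $\mathbf Q^T$ for the restriction to $[0,T]$, $\mathrm{TV}\in[0,1]$ for total variation distance, and $\mathrm{KL}$ for relative entropy.

### 2.2 Main Theorem: Cutoff for the mixed O-U process

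Let $a_H=\Gamma(2H+1)\sin\pi H$ and
$$\kappa=\frac{4H-3}{4H-2},\qquad D_n=4\cos^2(\pi H)\,a_H^{1/(2H-1)}\sqrt{\frac n\kappa}\;e^{-2\pi\sqrt{\kappa n}} .$$

**Theorem 2.2.** For every $\theta$, as $T\to\infty$,
$$\sup_{n\ge1}\Big|\inf_{\mathbf Q\in\mathcal L_n}\mathrm{TV}(\mathbf P^T_\theta,\mathbf Q^T)-\operatorname{erf}\Big(\tfrac12\sqrt{TD_n}\Big)\Big|\longrightarrow0 .$$
In particular, if $2\pi\sqrt{\kappa n}=\log T+\log\log T+x+o(1)$, the infimum converges to
$$\operatorname{erf}\left(\frac{|\cos\pi H|\,a_H^{1/(4H-2)}}{\sqrt{2\pi\kappa}}\,e^{-x/2}\right).$$

The critical order is thus $(\log T)^2/(4\pi^2\kappa)$ to first order. It does not depend on $\alpha$, and its coefficient diverges as $H\downarrow3/4$.

In Theorem 2.2 the test may depend on the alternative. The first-order threshold is the same when it may not.

**Theorem 2.3.** If $n=n_T$ satisfies $TD_n/(\log T)^3\to\infty$, there are Borel sets $\mathcal A_T\subset C[0,T]$ with
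$$\mathbf P^T_\theta(\mathcal A_T)\to1,\qquad \sup_{\mathbf Q\in\mathcal L_n}\mathbf Q^T(\mathcal A_T)\to0 .$$

The next result explains the meaning of $D_n$.

**Theorem 2.4.** As $n\to\infty$,
$$\inf_{\mathbf Q\in\mathcal L_n}\liminf_{T\to\infty}\frac1T\mathrm{KL}(\mathbf P^T_\theta\|\mathbf Q^T)\sim D_n .$$
The same holds with $\limsup$ in place of $\liminf$.

**Remark 2.5.** If $TD_n\to0$, some Kalman–Bucy filter of order $n$ reproduces the log-likelihood of [6] at $\theta$ up to $o_{\mathbf P_\theta}(1)$. If $TD_n\to\infty$, the error of every such filter diverges in probability. Our lower bounds make no claim about nonlinear models or a time-dependent matrix $A$.

### 2.3 Normalization and the Optimal Model

Put $\gamma=2H-1$, $\beta=2\gamma-1$ and $\sigma=\sin(\pi\gamma/2)=|\cos\pi H|$. Then $1+1/\beta=1/\kappa$. Let
$$L=2\pi\sqrt{\kappa n},\qquad \ell=L^{1/3},\qquad d_n=\frac{2\sigma^2}{\pi\kappa}Le^{-L}.$$
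Constants $c,C>0$ never depend on $n$, $T$ or the model, and $n$ is assumed large. A hat denotes the Laplace transform.

The map $x\mapsto x+\alpha\int_0^\cdot x_s\,ds$ is a bijection of $C[0,T]$ taking $X$ to $M^H$. Both it and its inverse send $\mathcal L_n$ into $\mathcal L_{n+1}$, by appending one coordinate to the state. Since $D_{n+1}/D_n\to1$, it suffices to treat $M^H$.

Next set $\lambda_0=a_H^{1/\gamma}$ and $M_t=\lambda_0^{1/2}M^H_{t/\lambda_0}$. This scaling preserves $\mathcal L_n$ and multiplies the horizon by $\lambda_0$, while $D_n=\lambda_0d_n$. **We therefore prove the theorems for the law $\mathbf P$ of $M$, with $d_n$ in place of $D_n$.** We have
$$\mathbf E\Big(\int g\,dM\Big)^2=\frac1{2\pi}\int|\hat g(i\lambda)|^2\Lambda(\lambda)\,d\lambda,\qquad\Lambda(\lambda)=1+|\lambda|^{-\gamma}.$$
The function $|\lambda|^{-\gamma}$ and its inverse Fourier transform $K$ satisfy
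$$|\lambda|^{-\gamma}=\frac\sigma\pi\int_0^\infty\frac{2\tau}{\lambda^2+\tau^2}\,\tau^{-\gamma}d\tau,\qquad K(t)=\frac\sigma\pi\int_0^\infty e^{-\tau|t|}\tau^{-\gamma}d\tau. \tag{3}$$

We discretize (3) with tapered exponential clustering, an idea from [16, 11]. Let
$$V(u)=-u+4\gamma\log(1+e^{u/2}),\qquad \nu(u)=\frac{L'-V(u)}{2\pi^2},$$
where $L'$ is chosen below. On $\mathbb R$, $V$ is convex, $-1<V'<\beta$, and $V(u)=\max(-u,\beta u)+O(e^{-|u|/2})$. In the strip $|\operatorname{Im}u|\le\pi$ it is holomorphic, with $V'$ bounded and $V''=O(e^{-|\operatorname{Re}u|/2})$. Hence
$$\operatorname{Re}\nu(x+iy)=\nu(x)+O(e^{-|x|/2}),\qquad|y|\le\pi. \tag{4}$$

Fix $\nu_0\ge1$ such that the error in (4) is at most $\nu_0/2$. Let $[u_-,u_+]=\{\nu\ge\nu_0\}$, and choose $L'$ by continuity so that $\int_{u_-}^{u_+}\nu=n$. Then $2\pi^2n=L'^2/(2\kappa)+O(1)$, so
$$L'=L+o(1),\qquad u_-=-L+O(1),\qquad u_+=L/\beta+O(1).$$
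Define
$$N(u)=\tfrac12+\int_{u_-}^u\nu,\qquad N(u_j)=j,\qquad\tau_j=e^{u_j},\qquad c_j^2=\frac{2\sigma\,\tau_j^{2-\gamma}}{\pi\,\nu(u_j)}\qquad(1\le j\le n),$$
with $u_j\in[u_-,u_+]$. Let $\mathbf Q_n\in\mathcal L_n$ be the law of $W_t+\sum_j\int_0^tZ^j_s\,ds$, where $dZ^j=-\tau_jZ^jdt+c_j\,dW^j$ are stationary and independent of each other and of $W$. The spectral density of its noise is
$$r(\lambda)=1+\sum_{j=1}^n\frac{c_j^2}{\lambda^2+\tau_j^2}. \tag{5}$$
These models give the upper bounds in Theorems 2.2 and 2.4.

## 3. Useful Lemmas on Rational Functions

**Lemma 3.1.** Let $\lambda_n=e^{-L}$. Then
$$r(\lambda)\asymp1+(|\lambda|+\lambda_n)^{-\gamma},\qquad\Big|\frac r\Lambda-1\Big|\le C\min\Big(1,\sqrt{\frac{\lambda_n}{|\lambda|}}\Big),\qquad\int\Big(\frac r\Lambda-1\Big)^2d\lambda\sim8\pi d_n .$$

*Proof.* Write $|\lambda|=e^v$ and
$$k(x)=\frac\sigma\pi\frac{e^{(1-\gamma)x}}{\cosh x},\qquad\Sigma(v)=\sum_j\frac{k(u_j-v)}{\nu(u_j)}.$$
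Then $\int k=1$ by (3), and
$$r=1+e^{-\gamma v}\Sigma(v),\qquad \frac r\Lambda-1=\frac{\Sigma(v)-1}{1+e^{\gamma v}}.$$
The cell $\{|N-j|\le1/2\}$ in $[u_-,u_+]$ has length at most $1$ and comparable to $1/\nu(u_j)$. Since $\log k$ is Lipschitz, $\Sigma(v)\asymp\int_{u_-}^{u_+}k(u-v)\,du$. This gives the first claim.

It also gives $|r/\Lambda-1|\le C\min(1,|\lambda|^{-\gamma})$. Outside $I=[u_-+1,u_+-1]$, this proves the second claim and shows that the contribution to the integral is $O(e^{-L})$.

Let $v\in I$. By (4), for $x\in[u_-,u_+]$ and $0\le y\le\pi$,
$$\operatorname{Im}N(x+iy)=y\big(\nu(x)+O(e^{-|x|/2})\big)\ge y\nu_0/2. \tag{6}$$
So the only poles of $\cot\pi N$ in the rectangle $[u_-,u_+]\times[-\pi,\pi]$ are the $u_j$. Integrate $k(u-v)\pi\cot\pi N(u)$ around this rectangle, and write $\cot\pi N=-i(1+2q)$ with $q=e^{2\pi iN}/(1-e^{2\pi iN})$. Taking the poles $v\pm i\pi/2$ into account, we get
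$$\Sigma(v)=\int_{u_-}^{u_+}k(u-v)\,du+4\sigma\operatorname{Re}\Big[e^{i\pi(1-\gamma)/2}q\big(v+\tfrac{i\pi}2\big)\Big]+2\operatorname{Re}\int_{\mathcal C}k(u-v)q(u)\,du, \tag{7}$$
where $\mathcal C$ is the upper half of the boundary, run from $u_-$ to $u_+$.

Put $\rho=e^{-\pi^2\nu}$. Then $\rho(u_\pm)$ is a fixed constant and $\int_{u_-}^{u_+}\rho\le C$. Since $-1/2<(\log\rho)'<\beta/2$,
$$k(x-v)\rho(x)\le C\rho(v)e^{-|x-v|/2}.$$
We estimate the terms of (7) as follows.

- On the top side, $|q|\le C\rho^2$ by (6). This side contributes at most $C\rho(v)\int_{u_-}^{u_+} e^{-|x-v|/2}\rho(x)\,dx$.
- On the vertical sides $q$ is bounded, because $e^{2\pi iN(u_\pm)}=-1$, $N'$ is bounded there, and (6) holds. These sides and the two missing tails of $\int k$ contribute at most $C\sum_\pm k(u_\pm-v)\le C\rho(v)\sum_\pm e^{-|u_\pm-v|/2}$.
- By (6), $q(v+i\pi/2)=\rho(v)e^{2\pi i\operatorname{Re}N(v+i\pi/2)}\big(1+O(e^{-|v|/2}+\rho(v))\big)$.

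Therefore
$$\Sigma(v)-1=4\sigma\rho(v)\big(\cos\vartheta(v)+\omega(v)\big),\qquad\sup_I|\omega|+\int_I|\omega|\le C,$$
where $\vartheta'=2\pi\operatorname{Re}\nu(v+i\pi/2)\ge\pi\nu(v)$ and $|\vartheta''|\le C$. Integration by parts gives $\int_I\cos2\vartheta=O(1+\int_I\nu^{-2})=O(1)$. Finally,
$$\frac{e^v\rho(v)^2}{(1+e^{\gamma v})^2}=e^{-L'}\frac{(1+e^{v/2})^{4\gamma}}{(1+e^{\gamma v})^2}=e^{-L'}\big(1+O(e^{-|v|/2})\big).$$
This proves the second claim on $I$. Counting both signs of $\lambda$, the integral is $32\sigma^2e^{-L'}(|I|/2+O(1))\sim8\pi d_n$. ∎

A *real Blaschke product* is a finite product $B(z)=\prod_j(z-p_j)/(z+\bar p_j)$ with $\operatorname{Re}p_j>0$ and with zeros symmetric under conjugation. Testing against $B^2$ is a classical way to prove lower bounds; see [2]. The factor $2$ in the next lemma is analogous to the improved Szegő bound of [1].

**Lemma 3.2.** Let $w(z)=z^{1/2}/(1+z^\gamma)$ and $J=[-L+\ell,\,L/\beta-\ell]$. Uniformly over real Blaschke products of degree at most $n+1$,
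$$\int_JB(e^u)^2w(e^u)\,du\ge(1-o(1))\mu_0,\qquad\mu_0=\frac{2L}\kappa e^{-L/2}.$$

*Proof.* On $\operatorname{Re}z\ge0$ set
$$\zeta=e^{-L/4}w^{-1/2}=e^{-L/4}(z^{-1/2}+z^{\beta/2})^{1/2},\qquad\varepsilon=\frac{\zeta}{(1+4\zeta)^2}.$$
Since $|\arg\zeta|\le\pi/8$, we have $|\varepsilon|\le\min(1/8,|\zeta|,|\zeta|^{-1})$. Thus $\varepsilon$ extends continuously to $0$ and $\infty$, and $\int|\varepsilon(i\lambda)|\,d\lambda/|\lambda|\le C$.

Let $y\in[-2,2]$. By Rouché's theorem, $B-y\varepsilon=B_yO_y$, where $B_y$ is a Blaschke product of the same degree as $B$ and $O_y$ has no zeros in the closed half-plane. On the imaginary axis, $|\log|O_y||\le C|\varepsilon|$. The Poisson formula gives
$$\int_0^\infty\big|\log|O_y(\tau)|\big|\frac{d\tau}\tau\le\int\big|\log|O_y(i\lambda)|\big|\frac{d\lambda}{2|\lambda|}\le C.$$
Each factor of $B_y$ has modulus at most $1$ and satisfies Newman's inequality [12]:
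$$\int_0^\infty\log\Big|\frac{\tau-p}{\tau+\bar p}\Big|\frac{d\tau}\tau\ge\int_0^\infty\log\Big|\frac{\tau-|p|}{\tau+|p|}\Big|\frac{d\tau}\tau=-\frac{\pi^2}2 .$$
Evaluating all functions at $e^u$, we obtain $\int_J\log|B-y\varepsilon|\,du\ge-\pi^2n/2-C$. Also $0<\varepsilon\le\zeta$ on the positive axis, and
$$-\int_J\log\zeta\,du=\frac14\int_J\big(L-\max(-u,\beta u)\big)du+O(1)=\frac{\pi^2n}2+O(\ell^2).$$
Hence $\int_J\log|B/\varepsilon-y|\,du\ge-C\ell^2$.

Now average over $y$ with the semicircle law. Its logarithmic potential satisfies
$$\int_{-2}^2\log|b-y|\,\frac{\sqrt{4-y^2}}{2\pi}\,dy\le\frac{b^2}4-\frac12\qquad(b\in\mathbb R).$$
This yields $\int_JB^2\varepsilon^{-2}du\ge2|J|-C\ell^2$. On $J$ we have $\zeta\to0$ uniformly, so $\varepsilon^{-2}\sim e^{L/2}w$. Since $|J|\sim L/\kappa$, the lemma follows. ∎

The last lemma builds a filter of short duration that annihilates all modes of a given matrix. Let
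$$\eta=e^{-L+\ell},\qquad R=e^{L/\beta},\qquad\Delta=L^2/\eta,\qquad h(z)=\frac{z^{-1/2}}{(1+z^{-\gamma})(1+z/R)} .$$

**Lemma 3.3.** For each real $n\times n$ matrix $A$ there are

- a real continuous function $\psi_A$ on $\mathbb R$, supported in $[0,(2n+4)\Delta]$, and
- a real Blaschke product $B_A$ of degree at most $n+1$, with $B_A(\eta)=0$,

such that $\int\psi_A(t)e^{At}dt=0$ and
$$|\hat\psi_A(i\lambda)-\phi_A(i\lambda)|\le e^{-L^2/3}|h(\eta+i\lambda)|,\qquad\phi_A(z):=B_A(z+\eta)^2h(z+\eta). \tag{8}$$

*Proof.* Let $p_0=0$, and let $p_1,\dots,p_n$ be the eigenvalues of $-A$ with multiplicity. If $\operatorname{Re}p\ge-\eta/2$, put $p^*=\bar p+2\eta$ and
$$b_p(z)=\frac{z-p}{z+p^*},\qquad\tilde b_p(z)=1-\frac{p+p^*}{z+p^*}\cdot\frac{1-e^{-(z+p^*)\Delta}}{1-e^{-(p+p^*)\Delta}} .$$
Otherwise put $b_p=1$ and $\tilde b_p(z)=1-e^{-(z-p)\Delta}$.

In both cases $\tilde b_p(p)=0$, and $\tilde b_p$ is the Laplace transform of a finite measure on $[0,\Delta]$. In the first case, $p+p^*\ge\eta$ and $|p+p^*|\le2|z+p^*|$ for $\operatorname{Re}z\ge0$. So in both cases $|b_p|\le1$ and $|\tilde b_p-b_p|\le Ce^{-L^2/2}$ on this half-plane. Define $B_A$ by $B_A(z+\eta)=\prod_{j=0}^nb_{p_j}(z)$.

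The function $h$ is bounded and is $O(|z|^{-3/2})$ at infinity. Hence $h=\hat h_0$ for a bounded continuous $h_0$ vanishing on $(-\infty,0]$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\tilde h$ be the transform of $e^{-\eta t}h_0(t)\chi(t/\Delta)$.

The discarded part is the product of $e^{-\eta t/2}h_0(t)$ and $e^{-\eta t/2}(1-\chi(t/\Delta))$. The Fourier transform of the second factor at $x$ is at most $C\eta^{-1}e^{-L^2/2}(1+|x|/\eta)^{-3}$ in modulus. Moreover,
$$|h(\eta/2+i(\lambda-x))|\le C(1+|x|/\eta)^{3/2}|h(\eta+i\lambda)|.$$
Convolving gives $|\tilde h(i\lambda)-h(\eta+i\lambda)|\le Ce^{-L^2/2}|h(\eta+i\lambda)|$.

Set $\hat\psi_A=\tilde h\prod_{j=0}^n\tilde b_{p_j}^2$. The support condition and (8) follow, and $\psi_A$ is real by conjugation symmetry. The entire function $\hat\psi_A$ is divisible by the characteristic polynomial of $-A$. By the Cayley–Hamilton theorem, $\int\psi_A(t)e^{At}dt=\hat\psi_A(-A)=0$. ∎

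## 4. Proofs of the Theorems

### 4.1 The Proof Roadmap

The proofs rest on two key lemmas, one for each direction.

**Lemma 4.1.**

(a) As $n\to\infty$, $\limsup_{T\to\infty}T^{-1}\mathrm{KL}(\mathbf P^T\|\mathbf Q_n^T)\le(1+o(1))d_n$.

(b) If $n\to\infty$ and $Td_n\to\delta\in(0,\infty)$, then $\limsup\mathrm{TV}(\mathbf P^T,\mathbf Q_n^T)\le\operatorname{erf}(\sqrt\delta/2)$.

**Lemma 4.2.** Let $n\to\infty$, $\liminf Td_n>0$ and $\log T=O(L)$. Put $\Omega^2=TL/(\pi\kappa)$. For each real $n\times n$ matrix $A$ there is a statistic $S_A$ on $C[0,T]$ with the following properties.

(a) If $\mathbf Q\in\mathcal L_n$ has state matrix $A$, then $S_A$ is an $L^2(\mathbf Q)$-limit of quadratic polynomials in linear functionals of the path, and $\mathbf E_{\mathbf Q}S_A=0$.

(b) Under $\mathbf P$, $S_A=m_A+\sum_kg_k(\xi_k^2-1)$, where the $\xi_k$ are independent standard normal linear functionals of the path on $[0,T]$. Uniformly in $A$,
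$$m_A\ge(1-o(1))\sqrt{2Td_n}\,\Omega,\qquad\sum g_k^2\le C\Omega^2,\qquad\max|g_k|\le Ce^{-c\ell}\Omega,$$
$$2\sum g_k^2\le(1+o(1))\frac{m_A^2}{2Td_n}.$$

We first deduce that, if $n\to\infty$ and $Td_n\to\delta\in(0,\infty)$, every sequence $\mathbf Q\in\mathcal L_n$ satisfies
$$\liminf\mathrm{TV}(\mathbf P^T,\mathbf Q^T)\ge\operatorname{erf}(\sqrt\delta/2),\qquad\liminf\mathrm{KL}(\mathbf P^T\|\mathbf Q^T)\ge\delta. \tag{9}$$

If $\mathrm{TV}\to1$, then $\mathrm{KL}\to\infty$. Passing to subsequences, we may therefore assume $\mathrm{TV}\le1-\epsilon$ for a fixed $\epsilon>0$. Let $A$ be the state matrix of $\mathbf Q$, and let $S=\sqrt{2Td_n}\,S_A/m_A$. Write $\mathcal G$ for the diagonal matrix of the rescaled coefficients $g_k$. Then $\|\mathcal G\|_{op}\to0$, and we may assume $2\|\mathcal G\|_{HS}^2\to s^2\le1$. By Lyapunov's theorem, $S\Rightarrow\mathcal N(\sqrt{2\delta},s^2)$ under $\mathbf P$.

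By the Feldman–Hájek theorem, $\mathbf Q^T\sim\mathbf P^T$. Under $\mathbf Q$ the sequence $\xi$ has a square summable mean $m$ and covariance $I+E$, with $E$ Hilbert–Schmidt. In an eigenbasis of $E$, the Hellinger affinity of the two laws of $\xi$ is
$$\prod_k\frac{(1+e_k)^{1/4}}{(1+e_k/2)^{1/2}}\exp\Big(-\frac{m_k^2}{4(2+e_k)}\Big)\ge\epsilon .$$
Hence $\|m\|$ and $\|E\|_{HS}$ stay bounded.

Under $\mathbf Q$ we can thus write $\xi=m+(I+F)\xi'$, with $\xi'$ standard and $\|F\|_{HS}$ bounded. Expanding the quadratic form shows that $S-\mathbf E_{\mathbf Q}S$ differs from $\sum\mathcal G_{kk}(\xi_k'^2-1)$ by $O(\|\mathcal G\|_{op})$ in $L^2$. Since $\mathbf E_{\mathbf Q}S=0$, we get $S\Rightarrow\mathcal N(0,s^2)$ under $\mathbf Q$.

Both TV and KL decrease under measurable maps and are weakly lower semicontinuous. For the two limit laws they are at least $\operatorname{erf}(\sqrt\delta/2)$ and $\delta$, respectively. This proves (9).

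**Proof of Theorem 2.2.** It suffices to treat sequences with $T\to\infty$ and $Td_n\to\delta\in[0,\infty]$. For $0<\delta<\infty$, combine (9) with Lemma 4.1(b).

For the endpoints, fix $\delta'\in(0,\infty)$ and let $n'$ be the last index with $Td_{n'}\ge\delta'$. Then $Td_{n'}\to\delta'$. Eventually $n\le n'$ if $\delta=\infty$, and $n\ge n'$ if $\delta=0$. Use the monotonicity of $\mathcal L_n$ and let $\delta'\to\delta$. ∎

**Proof of Theorem 2.4.** The upper bound is Lemma 4.1(a).

For the lower bound, let $\mathbf Q\in\mathcal L_n$ and $T=1/d_n$. By the Kalman–Bucy theorem, the $\mathbf Q$-conditional law of $Z_{jT}$ given the observed past is Gaussian. Its covariance is deterministic and its mean is a continuous affine functional of the past. Averaging this law over a past drawn from $\mathbf P$ gives another Gaussian law.

Consequently, the $\mathbf P$-average of the $\mathbf Q$-conditional law of the increments on $[jT,(j+1)T]$ is again a model in $\mathcal L_n$. The same average for $\mathbf P$ is $\mathbf P^T$, because $M$ has stationary increments. The chain rule, joint convexity of KL and (9) give, for every integer $j\ge1$,
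$$\mathrm{KL}(\mathbf P^{jT}\|\mathbf Q^{jT})\ge j\inf_{\mathbf Q'\in\mathcal L_n}\mathrm{KL}(\mathbf P^T\|\mathbf Q'^T)\ge j(1-o(1)).$$
Since KL increases with the horizon, the rate is at least $(1-o(1))d_n$. ∎

### 4.2 Proof of Lemma 4.1

Put $f=\Lambda/r-1$ and $\varphi(x)=x-\log(1+x)$. By Lemma 3.1, $1+f\ge c$ and
$$|f|\le C(\lambda_n/|\lambda|)^{\gamma}\quad(|\lambda|\le\lambda_n),\qquad|f|\le C(\lambda_n/|\lambda|)^{1/2}\quad(|\lambda|\ge\lambda_n). \tag{10}$$
In particular, $\varphi(f)\le C\min(|f|,f^2)$. Over $|\lambda|\le L\lambda_n$, the integrals of $\varphi(f)$ and $(r/\Lambda-1)^2$ are $O(\lambda_n\log L)=o(d_n)$. Elsewhere $f\to0$ uniformly. Thus
$$\int\varphi(f)\,d\lambda\sim4\pi d_n. \tag{11}$$

Since $\gamma>1/2$, the two noise covariance operators on $L^2[0,T]$ differ by a Hilbert–Schmidt operator. Diagonalize them simultaneously. We get a basis $(x_k)$, orthonormal for $\mathbf Q_n$ and orthogonal for $\mathbf P$, with $\mathbf P$-variances $1+e_k$. Then
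$$e_k=\frac1{2\pi}\int f\,|\hat x_k(i\lambda)|^2r\,d\lambda,\qquad\mathrm{KL}(\mathbf P^T\|\mathbf Q^T_n)=\frac12\sum\varphi(e_k).$$

Let $F_T(\lambda)=|\int_0^Te^{-i\lambda t}dt|^2/(2\pi T)$ be the Fejér probability density. For $x$ supported in $[0,T]$, Parseval's identity and Cauchy–Schwarz give
$$|\hat x(i\lambda)|^2\le T(F_T*r^{-1})(\lambda)\cdot\frac1{2\pi}\int|\hat x|^2r .$$
Hence $r\sum_k|\hat x_k|^2\le T\mathcal W$, where $\mathcal W=r\,(F_T*r^{-1})$. Applying Jensen's inequality to each $e_k$, as in Berezin's trace inequality, we get
$$\mathrm{KL}(\mathbf P^T\|\mathbf Q_n^T)\le\frac T{4\pi}\int\varphi(f)\,\mathcal W\,d\lambda. \tag{12}$$

By Lemma 3.1 and (5), respectively,
$$\frac{r(\lambda)}{r(\lambda+y)}\le C\Big(1+\frac{|y|^\gamma}{(|\lambda|+\lambda_n)^\gamma}\Big),\qquad\frac{r(\lambda)}{r(\lambda+y)}\le\Big(1+\frac{|y|}{|\lambda|}\Big)^2 .$$
Since $\int|y|^\gamma F_T(y)\,dy=CT^{-\gamma}$, it follows that
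$$\mathcal W\le C+C\big(T(|\lambda|+\lambda_n)\big)^{-\gamma},\qquad\sup_{T|\lambda|\ge a}\mathcal W\le1+\epsilon(a), \tag{13}$$
where $\epsilon(a)\to0$ as $a\to\infty$, uniformly in $n$ and $T$. For the last bound, use the second inequality when $|y|\le|\lambda|/\sqrt a$ and the first otherwise.

For fixed $n$, (12), (13) and dominated convergence bound the rate by $\frac1{4\pi}\int\varphi(f)$. With (11), this proves (a).

In (b), $\epsilon_n:=T\lambda_n\asymp1/L\to0$. For fixed $a\ge1$, (10) and (13) give
$$T\int_{T|\lambda|\le a}|f|\,\mathcal W\,d\lambda\le C_a\Big(\epsilon_n^{1-\gamma}+\int_{\epsilon_n}^a(\epsilon_n/x)^{1/2}x^{-\gamma}dx\Big)\le C_a\epsilon_n^{1-\gamma}\to0 .$$
Using (11)–(13) and letting $a\to\infty$, we obtain $\limsup\mathrm{KL}\le\delta$. Also
$$\max_k|e_k|\le\sup_{T|\lambda|>1}|f|+T\int_{T|\lambda|\le1}|f|\,\mathcal W\,d\lambda\to0 .$$
Take any subsequence on which $\mathrm{KL}\to\delta'\le\delta$. Then $\sum e_k^2\to4\delta'$. Under $\mathbf Q_n$, with independent standard normal $\xi_k$,
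$$\log\frac{d\mathbf P^T}{d\mathbf Q^T_n}=\frac12\sum_k\Big(\frac{e_k}{1+e_k}\xi_k^2-\log(1+e_k)\Big)\Rightarrow\mathcal N(-\delta',2\delta').$$
Therefore $\mathrm{TV}=\mathbf E_{\mathbf Q_n}(1-d\mathbf P^T/d\mathbf Q_n^T)_+\to\operatorname{erf}(\sqrt{\delta'}/2)$. ∎

### 4.3 Proof of Lemma 4.2

We drop the index $A$ from $\psi$, $\phi$ and $B$. The assumptions give $\eta T\ge ce^\ell/L$, so $T':=T-(2n+4)\Delta\sim T$. Let $\hat M_T(\lambda)=\int_0^Te^{-i\lambda t}dM_t$, defined pathwise by integration by parts, and set
$$S_A=\frac1{2\pi}\int\hat\psi(i\lambda)\,\overline{\hat M_T(\lambda)}\,\hat M_{T'}(\lambda)\,d\lambda. \tag{14}$$
Here $\hat\psi(i\cdot)$ is integrable, and the moments of $\hat M_T(\lambda)$ are bounded in $\lambda$. So (14) converges almost surely and in $L^2$, under $\mathbf P$ and under every $\mathbf Q\in\mathcal L_n$. It is the quadratic form in $dM$ with kernel $\psi(t-s)\mathbf 1_{[0,T']}(s)$, which is supported in $[0,T]^2$.

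Since $\psi(0)=0$, (2) and Lemma 3.3 give
$$\mathbf E_{\mathbf Q}S_A=T'\psi(0)+\int_0^{T'}\mathbf c^\top\Big(\int\psi(t)e^{At}dt\Big)\mathbf v(s)\,ds=0 .$$
This proves (a).

Under $\mathbf P$,
$$m_A=\frac{T'}{2\pi}\int\hat\psi(i\lambda)|\lambda|^{-\gamma}d\lambda,$$
and the $g_k$ are the eigenvalues of the symmetric part of $\Lambda^{1/2}\hat\psi\,\Pi\,\Lambda^{1/2}$ on $L^2(\mathbb R)$. Here $\Pi$ is multiplication by $\mathbf 1_{[0,T']}$, and the other factors are Fourier multipliers. Note that
$$\|\Pi\Lambda^{1/2}\|^2_{op}\le1+\int_{-T}^TK\le CT^\gamma. \tag{15}$$
By (8) and (15), replacing $\hat\psi$ by $\phi$ changes $m_A$ by at most $e^{-L^2/3+O(L)}$. It changes the operator by at most the same amount in Hilbert–Schmidt norm. These errors are negligible, so we work with $\phi$ and $U=\Lambda^{1/2}\phi\,\Pi\,\Lambda^{1/2}$.

Since $B(\eta)=0$, we have $|B(z+\eta)|\le|z|/|z+2\eta|$. Hence, for $\operatorname{Re}z\ge0$,
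$$|\phi(z)|(1+|z|^{-\gamma})\le C(|z|+\eta)^{-1/2}(1+|z|/R)^{-1}. \tag{16}$$

**The mean.** By (3) and the Poisson formula,
$$\frac1{2\pi}\int\phi(i\lambda)|\lambda|^{-\gamma}d\lambda=\frac\sigma\pi\mu,\qquad\mu:=\int_0^\infty\phi(\tau)\tau^{-\gamma}d\tau .$$
Now $\phi(\tau)\ge0$ and $\tau^{-\gamma}\ge(\tau+\eta)^{-\gamma}$. Substituting $e^u=\tau+\eta$ and using Lemma 3.2,
$$\mu\ge\int_J\frac{B(e^u)^2w(e^u)}{1+e^u/R}\,du\ge(1-o(1))\mu_0 .$$
As $\sigma T\mu_0/\pi=\sqrt{2Td_n}\,\Omega$, we obtain
$$m_A=(1+o(1))\frac\mu{\mu_0}\sqrt{2Td_n}\,\Omega,\qquad\frac\mu{\mu_0}\ge1-o(1). \tag{17}$$

**The operator norm.** By (16), $|\phi(i\lambda)|\Lambda^{1/2}\le C\eta^{(\gamma-1)/2}$. With (15), this gives
$$\|U\|_{op}\le C\sqrt T(\eta T)^{-(1-\gamma)/2}\le Ce^{-c\ell}\Omega .$$

**The variance.** Twice the squared Hilbert–Schmidt norm of the symmetric part of $U$ equals $\|U\|_{HS}^2+\operatorname{tr}U^2$. In Fourier variables,
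$$\|U\|^2_{HS}=\frac{T'}{2\pi}\int|\phi(i\lambda)|^2\Lambda\,(F_{T'}*\Lambda)\,d\lambda .$$
The function $|x|^\gamma(F_1*|\cdot|^{-\gamma})(x)$ is bounded and tends to $1$ at infinity. By scaling, $F_{T'}*\Lambda\le C\Lambda$ everywhere, and $F_{T'}*\Lambda\sim\Lambda$ uniformly on $|\lambda|\ge\eta$.

On the set where $L\eta\le|\lambda|\le R$ and $|\log|\lambda||\ge\log L$, the definition of $h$ gives $|\phi|\Lambda\le(1+o(1))|\lambda|^{-1/2}$. By (16), the complement contributes $O(\log L)$ to the integral. Therefore
$$\|U\|_{HS}^2\le(1+o(1))\frac T\pi\log\frac R\eta=(1+o(1))\Omega^2. \tag{18}$$
This already gives $\sum g_k^2\le C\Omega^2$.

Let $y$ be the inverse Fourier transform of $\phi\Lambda\in L^1\cap L^2$. Then $\|y\|_2^2\le CL$ by (16), and
$$|\operatorname{tr}U^2|=\Big|\iint_{[0,T']^2}y(t-s)y(s-t)\,ds\,dt\Big|\le2T\|y\|_2\,\|y\mathbf 1_{(-\infty,0)}\|_2 .$$
The inverse transform of $\phi$ vanishes on the negative axis. So (3) gives, for $t>0$,
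$$y(-t)=\frac\sigma\pi\int_0^\infty e^{-\tau t}\phi(\tau)\tau^{-\gamma}d\tau .$$
The Laplace transform is bounded on $L^2(0,\infty)$, and $0\le\phi(\tau)\tau^{-\gamma}\le C\eta^{-1/2}$ by (16). Hence $\|y\mathbf 1_{(-\infty,0)}\|_2^2\le C\eta^{-1/2}\mu$, and
$$|\operatorname{tr}U^2|\le Ce^{-\ell/4}(\mu/\mu_0)^{1/2}\Omega^2 .$$
With (18), this gives $2\sum g_k^2\le(1+o(1))(\mu/\mu_0)^2\Omega^2$. By (17), this is the last assertion of (b). ∎

### 4.4 Proof of Theorem 2.3

Enlarging $n$ if necessary, we may also assume $Td_n\le(\log T)^4$. Then $L\sim\log T$, $Td_n/L^3\to\infty$, and Lemma 4.2 applies. For a large constant $C_1$, let
$$\mathcal A_T=\Big\{\sup_A|S_A-m_A|\le C_1L^{3/2}\Omega\Big\}.$$
We include in $\mathcal A_T$ the almost sure condition $\int|h(\eta+i\lambda)\hat M_T\hat M_{T'}|\,d\lambda<\infty$. The continuous functions $\hat\psi_A(i\lambda)/h(\eta+i\lambda)$ are uniformly bounded, and they form a separable family for locally uniform convergence. The supremum is therefore measurable.

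**Under $\mathbf P$.** Fix a large constant $a$, and consider $z=\eta+i\lambda$ with $|\lambda|\le e^{aL}$. The zeros of $B_A$ of modulus greater than $e^{3aL}$ together contribute a factor $1+O(ne^{-2aL})$ to $B_A(z)^2$, by conjugation symmetry. Moving any other zero by $\epsilon$ changes its factor by at most $2\epsilon/\eta$.

Classify the matrices $A$ by the numbers of these other zeros in each square of a grid of side $\eta e^{-2aL}$. There are at most $e^{CL(n+1)}\le e^{CL^3}$ classes. Choose a representative $A'$ of each class. By (8) and (14),
$$\sup_A|S_A-S_{A'}|\le\int\big(e^{-aL}+3\cdot\mathbf 1_{|\lambda|>e^{aL}}\big)\,|h(\eta+i\lambda)\hat M_T\hat M_{T'}|\,d\lambda .$$
The right side has expectation at most $CT^2Re^{-aL/2}$, which tends to $0$ if $a$ is large. This also controls $|m_A-m_{A'}|$.

For the representatives, use the standard Bernstein inequality
$$\mathbf P\Big(\Big|\sum g_k(\xi_k^2-1)\Big|>2\|g\|_2\sqrt x+2\|g\|_\infty x\Big)\le2e^{-x},$$
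with $x$ a large multiple of $L^3$. Lemma 4.2(b) and a union bound give $\mathbf P(\mathcal A_T)\to1$.

**Under $\mathbf Q\in\mathcal L_n$.** Let $A$ be the state matrix of $\mathbf Q$. On $\mathcal A_T$ we have $|S_A-m_A|\le\epsilon_Tm_A$, where $\epsilon_T=CL^{3/2}/\sqrt{Td_n}\to0$. Since $\mathbf E_{\mathbf Q}S_A=0$, we also have $\|S_A-m_A\|_{L^2(\mathbf Q)}\ge m_A$.

The Carbery–Wright inequality [7] states that a nonzero polynomial $p$ of degree at most two in a Gaussian vector satisfies $\Pr(|p|\le\epsilon\|p\|_2)\le C\sqrt\epsilon$, with an absolute constant $C$. This bound passes to nonzero $L^2$-limits. Hence $\mathbf Q(\mathcal A_T)\le C\sqrt{\epsilon_T}$, uniformly over $\mathcal L_n$. ∎

## References

[1] G. Alpan, M. Zinchenko, On the Widom factors for $L_p$ extremal polynomials, *J. Approx. Theory* 259 (2020).

[2] J.-E. Andersson, Rational approximation to functions like $x^\alpha$ in integral norms, *Anal. Math.* 14 (1988).

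[3] C. Bayer, S. Breneis, Markovian approximations of stochastic Volterra equations with the fractional kernel, *Quant. Finance* 23 (2023); arXiv:2108.05048.

[4] C. Cai, P. Chigansky, M. Kleptsyna, Mixed Gaussian processes: a filtering approach, *Ann. Probab.* 44 (2016).

[5] C. Cai, Y. Shang, C. Zhang, Local asymptotic normality for mixed fractional Ornstein–Uhlenbeck process under high-frequency observation, arXiv:2603.16785.

[6] C. Cai, C. Zhang, LAN property for the drift and Hurst parameters in the mixed fractional O-U process with continuous observations, arXiv preprint, October 2025.

[7] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.* 8 (2001).

[8] P. Carmona, L. Coutin, Fractional Brownian motion and the Markov property, *Electron. Commun. Probab.* 3 (1998).

[9] P. Cheridito, Mixed fractional Brownian motion, *Bernoulli* 7 (2001).

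[10] P. Chigansky, M. Kleptsyna, Estimation of the Hurst parameter from continuous noisy data, *Electron. J. Stat.* 17 (2023); arXiv:2205.11092.

[11] A. Herremans, D. Huybrechs, L. N. Trefethen, Resolution of singularities by rational functions, *SIAM J. Numer. Anal.* 61 (2023); arXiv:2302.02743.

[12] D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11 (1964).

[13] Y. Song, The cost of long memory: state, context, and stability complexity in sequence models, arXiv:2610.08816.

[14] S. H. Sørbye, E. Myrvoll-Nilsen, H. Rue, An approximate fractional Gaussian noise model with $O(n)$ computational cost, arXiv:1709.06115.

[15] H. Stahl, Best uniform rational approximation of $x^\alpha$ on $[0,1]$, *Acta Math.* 190 (2003).

[16] L. N. Trefethen, Y. Nakatsukasa, J. A. C. Weideman, Exponential node clustering at singularities for rational approximation, quadrature, and PDEs, *Numer. Math.* 147 (2021).
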